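# What Does Automatic Detrending Throw Away?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xi (2023) prepares nonstationary predictors for machine learning by replacing each one with its Hamilton cycle, the error of an $h$-step forecast based on $p$ own lags. This paper asks whether the history of the cycle carries the same information as the history of the series. For every order of integration, I find exactly which pairs $(h,p)$ always, sometimes, or never preserve it. At the recommended settings, no I(2) series keeps its information, whatever its short-run dynamics. At the quarterly setting, the entire history of its cycle explains less than a quarter of the variance of the latest shock. For I(1) series I derive the limiting loss as a function of the spectrum and of the number of lags given to the learner. I also bound what a large cross-section can recover. An automatic correction removes the loss while preserving the autocovariances of the cycle and the order of its estimation error.

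**Keywords:** Nonstationarity, Hamilton Filter, Fundamentalness, Machine Learning, Forecasting, Mahler Measure.

## 1 Introduction

A forecaster with hundreds of trending predictors needs a way to make them stationary without inspecting each one. Xi (2023) uses the regression filter of Hamilton (2018) for this purpose, and Hamilton et al. (2026) use it before extracting principal components. The recommended settings are $(h,p)=(8,4)$ for quarterly data and $(24,12)$ for monthly data. Both papers start from a model written in terms of the population cycles and study the effect of estimating them. That leaves open whether the population cycles retain what a forecaster could have learned from the raw data.

They need not. If $\Delta^2z_t=\epsilon_t$ is white noise, the cycle is
$$\epsilon_t+2\epsilon_{t-1}+\dots+h\,\epsilon_{t-h+1}.$$
Regressing $\epsilon_t$ on the whole history of this cycle gives an $R^2$ of $1/h^2$, or $1/576$ for monthly data. Differencing would have delivered $\epsilon_t$ exactly. The case is relevant because McCracken and Ng (2016) prescribe second differences for most price series in the database that Xi uses.

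Section 2 defines the loss. In Section 3, I show that it cannot be blamed on the dynamics of this example. A lossless I(2) series exists if and only if $p\ge h+1$. For order $d\ge3$ and $h\ge2$, the threshold is $p\ge(d-1)h+2$. I then measure the loss at long horizons. A stationary series eventually loses nothing, an I(1) series loses an explicit fraction of its latest shock, and a series of higher order loses almost all of it. Section 4 gives the correction.

That a one-sided filter can destroy information is well known, and so is the remedy of reflecting its roots (Pierce, 1975; Lippi and Reichlin, 1994). I take the $R^2$ measure of the loss from the structural VAR literature (Forni et al., 2019; Plagborg-Møller and Wolf, 2022). Solo (2015) shows that such filters can change Granger causality. In geophysics, multi-step prediction is known to truncate the source wavelet (Peacock and Treitel, 1969), and the truncation need not be invertible. Studies of Hamilton's filter have examined how it reweights frequencies (Schüler, 2018; Quast and Wolters, 2022). To my knowledge, the thresholds, the bounds that hold for all dynamics, and the limit formulas below are new.

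## 2 Measuring the Information in a Cycle

I write $\int g$ for the mean of $g$ over the unit circle $\zeta=e^{i\omega}$, and $M(g)=\exp\int\log|g|$ for its Mahler measure.

**Assumption (DGP).** *The series $z_t$ has order $d$, meaning that $d\ge0$ is the smallest integer for which $\Delta^dz_t$ is covariance stationary. The process $u_t=\Delta^dz_t-E\Delta^dz_t$ has a spectral density $f$ with $\int\log f>-\infty$. The number of lags satisfies $p\ge\max(d,1)$.*

This covers integrated series and series that are stationary around a polynomial trend. The autocovariances of $u_t$ are $\gamma_j=\int\zeta^jf$. Its Wold representation is $u_t=\psi(L)\epsilon_t$, with $\psi(0)=1$ and $E\epsilon_t^2=\sigma^2$. The cycle is
$$x_t=a(L)z_t-\alpha_0,\qquad a(\zeta)=1-\zeta^hb(\zeta),\qquad \deg b<p. \tag{1}$$
Here $a$ minimizes the variance of $x_t$ among the polynomials of this form that are divisible by $(1-\zeta)^d$, and $\alpha_0$ removes the mean (Hamilton, 2018).

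Let $q=p-d$ and expand $(1-\zeta)^{-d}=\sum_j\kappa_j\zeta^j$. Put $C_h=\sum_{j<h}\kappa_j\zeta^j$ and, for $d\ge1$, $K_h=\kappa_{h-1}=\binom{h+d-2}{d-1}$. Then
$$x_t=c(L)u_t,\qquad c=\frac{a}{(1-\zeta)^d}=C_h-\zeta^h\pi,\qquad\deg\pi<q, \tag{2}$$
where $\pi$ is the unique solution of the normal equations
$$\int c\,\bar\zeta^{\,h+i}f=0,\qquad 0\le i<q. \tag{3}$$

Let $H_t(\cdot)$ denote the closed linear span of the current and past values of a process. I call the series *lossless* if $H_t(x)=H_t(u)$. The loss is measured by three quantities:

- $R_k$ is the population $R^2$ from regressing $\epsilon_t$ on $x_t,\dots,x_{t-k+1}$.
- $R=\lim_kR_k$ is the same $R^2$ with the whole history of the cycle.
- $N$ is the codimension of $H_t(x)$ in $H_t(u)$. It equals the sum over $j\ge0$ of the shares of the variance of $\epsilon_{t-j}$ that $H_t(x)$ leaves unexplained.

For Gaussian data, projections are conditional expectations. These quantities then limit every learning method, including random forests.

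Write $a=\prod_{j=1}^{D}(1-r_j\zeta)$ with $D=h+p-1$, allowing $r_j=0$. Classical prediction theory (Lemma 1) gives
$$R=M(a)^{-2}=\prod_{|r_j|>1}|r_j|^{-2},\qquad N=\#\{j:|r_j|>1\}. \tag{4}$$
The loss can thus be read from the detrending coefficients.

Consider first a stable autoregression $A(L)u_t=\epsilon_t$ of order at most $q$. Let $\Psi_j$ be the response of $z_{t+j}$ to $\epsilon_t$. The polynomial $c=A\sum_{j<h}\Psi_j\zeta^j$ satisfies (2) and (3), so
$$x_t=\sum_{j<h}\Psi_j\epsilon_{t-j}. \tag{5}$$
If $\Psi_0<\dots<\Psi_{h-1}$, the Eneström–Kakeya theorem places all zeros of this moving average inside the unit disc. Then $N=h-1$ and $R=\Psi_{h-1}^{-2}$. Table 1 shows that large losses do not require exact unit roots.

Table 1: Information retained with $h=24$ and $p=12$

| Process | $d$ | $R$ | $N$ |
|---|---|---|---|
| $\Delta z_t=\epsilon_t$ | 1 | 1 | 0 |
| $(1-0.5L)\Delta z_t=\epsilon_t$ | 1 | 0.250 | 23 |
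| $(1-0.9L)\Delta z_t=\epsilon_t$ | 1 | 0.012 | 23 |
| $(1-0.97L)^2z_t=\epsilon_t$ | 0 | 0.007 | 23 |
| $\Delta^2z_t=\epsilon_t$ | 2 | 0.002 | 23 |

The filter is meant to be used without knowing the process. The results that follow therefore do not assume that the detrending regression is correctly specified.

## 3 Theoretical Results

I begin with fixed $h$ and $p$, then let the horizon grow, and finally consider many series together.

### 3.1 Fixed $h$ and $p$

**Theorem 1 (Classification).** *Fix $d$, $h$ and $p\ge\max(d,1)$, and consider all series of order $d$ that satisfy DGP.*

*(i) All of them are lossless if and only if $h=1$ or $p=1$.*

*(ii) For $h\ge2$, at least one of them is lossless if and only if*
$$p\ \ge\ \begin{cases}1,& d\le1,\\ h+1,& d=2,\\ (d-1)h+2,& d\ge3.\end{cases}$$

The examples in the proof are ARIMA processes with strictly positive $f$, so restricting attention to that class would not change the thresholds. The next result bounds how much can be retained. Define
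$$F_h(r)=1+2\sum_{k=1}^{h-1}\Big(1-\frac kh\Big)r^k,$$
so that $F_h(1)=h$.

**Theorem 2 (Bounds for All Dynamics).** *Suppose DGP holds with $d\ge2$. Then*

*(i) $F_h(R^{-1/2})\ge dh-p+1$.*

*(ii) With equality when $p=d$,*
$$R^{1/2}\le(h+p-1)\int_0^1t^{h-1}(1-t)^{d-1}(1+t)^{p-d}\,dt .$$

*(iii) Bound (ii) is asymptotically sharp for every fixed $p$. As $h\to\infty$, the supremum of $R$ over all series of order $d$ is $(1+o(1))\,4^{p-d}K_h^{-2}$.*

For $d=2$ and $(h,p)=(8,4)$, part (ii) gives $R\le(179/360)^2<1/4$. For $(24,12)$, part (ii) is uninformative and part (i) gives $R<0.91$. I do not claim that this last number is sharp.

### 3.2 Growing $h$

#### 3.2.1 Assumptions

**Assumption (SMOOTH).** *In addition to DGP, $\sum_{j\ge1}j|\gamma_j|<\infty$ and $f>0$ everywhere.*

**Assumption (HORIZON).** *The process is fixed and $h\to\infty$. Either $p$ is fixed, or $p\to\infty$ at an arbitrary rate.*

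The limits depend on a single function $\tau$. For fixed $p$, let $\tau=1+(1-\zeta)\pi^*$, where $\deg\pi^*<q$ and
$$\sum_j\gamma_{i-j}\pi^*_j=\sum_{l\ge1}\gamma_{i+l},\qquad0\le i<q. \tag{6}$$
For $p\to\infty$, let $\tau=\psi(1)/\psi$. The two definitions agree for an autoregression of order at most $q$. When $d=1$, $\tau(L)z_t$ is, up to a constant, the Beveridge and Nelson (1981) trend computed from $p$ observations.

#### 3.2.2 Main Results

**Theorem 3 (Orders Other Than One).** *Suppose SMOOTH and HORIZON hold.*

*(i) If $d=0$, the series is lossless for all large $h$.*

*(ii) If $d\ge2$, then $K_h^2R\to M(\tau)^{-2}$. If $\tau$ has no zero on the unit circle, then for all large $h$, $N$ equals $h-1$ plus the number of zeros of $\tau$ in the disc.*

In particular, when $d\ge2$ and $p\to\infty$, we have $R\sim(\psi(1)K_h)^{-2}$ and eventually $N=h-1$. Raising $p$ beyond the threshold in Theorem 1 does not rescue a given series.

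**Theorem 4 (One Unit Root).** *Suppose SMOOTH and HORIZON hold with $d=1$. Let $S_m=\sum_{j=0}^m|\tau|^{2j}$. Then*

*(i) $R\to\exp\big(-2\int\log^+|\tau|\big)$.*

*(ii) $\liminf N/h\ge\int\mathbb 1\{|\tau|>1\}$.*

*(iii) Fix an integer $m\ge1$ and let $k$ depend on $h$. If $mh-k\to\infty$, then*
$$\limsup R_k\le\exp\int\log\frac{S_{m-1}}{S_m}.$$
*If also $k-(m-1)h\to\infty$, then $R_k$ converges to the right side.*

Part (iii) says that information arrives in steps. In the limit, further lags help only when $k$ passes a multiple of $h$. Even for a random walk, which is lossless, the steps are $1/2,\,2/3,\,3/4,\dots$. Xi (2023) uses four lags of each predictor. For any fixed number of lags, part (iii) and Jensen's inequality give $\limsup R_k\le1/(1+M(\tau)^2)$.

When $p\to\infty$, let $f_0$ be the spectral density at frequency zero. Then $|\tau|^2=f_0/f$, and part (i) becomes
$$R\to\exp\Big(-\int\log^+\frac{f_0}{f}\Big). \tag{7}$$
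This limit equals one exactly when $f$ is smallest at frequency zero. That is the familiar spectral restriction of a random walk plus uncorrelated stationary noise (Watson, 1986). If instead $f$ is largest at frequency zero, as when all autocorrelations of growth are nonnegative, the limit is $1/\psi(1)^2$. A series of this kind whose shocks eventually double in size keeps one quarter of its latest shock.

### 3.3 Many Series

Systems with more variables than shocks are generically invertible (Anderson and Deistler, 2008), so one might expect other predictors to supply what each cycle has lost. Let $R^{(i)}$ be the value of $R$ for series $i$ taken alone.

**Theorem 5 (Panels).** *Suppose each of $n$ series satisfies DGP.*

*(i) Let $\boldsymbol u_t$ be jointly stationary with a continuous positive definite spectral density matrix. The squared canonical correlations between its innovation vector and $H_t(\boldsymbol x)$ have product $\prod_iR^{(i)}$.*

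*(ii) Let $u_{it}=\lambda_i(L)\xi_t+e_{it}$, with $\lambda_i$ one-sided and $\xi_t$ white noise of unit variance. Let the $e_i$ be purely nondeterministic with innovation variances $s_i^2>0$, and uncorrelated with $\xi$ and with each other at all lags. The $R^2$ of $\xi_t$ on $H_t(\boldsymbol x)$ is at most $J/(1+J)$, where*
$$J=\sum_iR^{(i)}\lambda_i(0)^2/s_i^2 .$$

*(iii) Let $(\epsilon_{1t},\epsilon_{2t})$ be vector white noise with correlation $\rho\in(-1,1)$, so that neither series helps to forecast the other. If series 2 is lossless, the history of $x_2$ reduces the one-step forecast error variance of $x_1$ by the fraction $\rho^2(1-R^{(1)})$.*

By part (i), the cross-section recovers nothing in geometric mean. By part (ii) and Theorem 3, a panel of I(2) series drawn from finitely many SMOOTH types needs $n$ at least of order $h^2$ to reveal a fixed share of the current common shock. By part (iii), detrending turns a contemporaneous correlation into an apparent lead.

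This also changes which variables are relevant. Suppose the target is $y_{t+1}=\Delta^2z_{1t}=\epsilon_{1t}$, and let $z_{2t}=\epsilon_{2t}$. Series 2 is irrelevant given series 1. After detrending with $h=24$, the single value $x_{2t}$ forecasts better than the entire history of $x_1$ whenever $|\rho|>1/24$.

## 4 A Lossless Method for Detrending Variables

By Theorem 1, setting $h=1$ avoids the loss. It also gives up the persistence and the resistance to outliers that motivate a two-year horizon. Root reflection offers an alternative. Factor
$$a=WV,\qquad W=\prod_{|r_j|>1}(1-r_j\zeta),$$
and reverse the coefficients of $W$ to obtain $W^*(\zeta)=\zeta^NW(1/\zeta)$. The corrected cycle is
$$x_t^*=W^*(L)V(L)z_t-\alpha_0 .$$

The feasible version $\hat x^*_t$ applies the same steps to the OLS estimates $(\hat a,\hat\alpha_0)$. It assigns to $\hat W$ the roots with $|\hat r_j|>1+1/\log T$, and it requires no knowledge of $d$. Because the rearranged filter is applied to trending data, its estimation error needs a separate argument.

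**Assumption (ESTIMATION).** *With $h$ and $p$ fixed, the OLS residuals satisfy $\sum_{t=1}^T(\hat x_t-x_t)^2=O_p(1)$. The sample mean and autocovariances of $u_t$ are consistent.*

The first requirement is condition (4) of Xi (2023).

**Theorem 6 (Lossless Detrending).** *Suppose DGP holds.*

*(i) $x^*$ has the same autocovariances as $x$, and $H_t(x^*)=H_t(u)$.*

*(ii) For every $k$, the $R^2$ of $\epsilon_t$ on $x^*_t,\dots,x^*_{t-k+1}$ is $R_k/R$. No one-sided linear filter of $u$ with the same autocovariances achieves more.*

*(iii) Under ESTIMATION, $\sum_{t=1}^T(\hat x_t^*-x_t^*)^2=O_p(1)$.*

The corrected cycles therefore meet the first-stage condition in Xi's analysis of LASSO with fixed $n$. Her other conditions must be imposed on $x^*$, since the correction changes covariances across series.

For $\Delta^2z_t=\epsilon_t$, the corrected cycle is $\sum_{j<h}(h-j)\epsilon_{t-j}$. With i.i.d. shocks it has the same marginal distribution as Hamilton's cycle. Its first difference alone explains the share $h/(h+1)$ of the latest shock. With $h=24$, two observations of the corrected cycle thus recover at least 96%, against 0.17% for the whole history of the original.

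## 5 Conclusion

Automatic detrending yields stationary predictors, but it can hide the recent shocks on which short-horizon forecasts depend. At the recommended settings the loss is unavoidable for I(2) series, and it can be large for I(1) series with persistent growth. It can be computed from the detrending coefficients and removed by reversing one factor of the filter. These results concern the information available to a forecaster. How much the correction improves forecasts in finite samples is an empirical question that I have not examined.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

I use two classical results. Szegő's theorem states that for an integrable weight $w\ge0$, the infimum of $\int|g|^2w$ over polynomials with $g(0)=1$ is $M(w)$. Beurling's theorem states that the polynomial multiples of a function in the Hardy space $H^2$ are dense in $BH^2$, where $B$ is its inner factor.

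**Lemma 1.** *Under DGP, (4) holds, and $R_k=\sigma^2/v_k$, where*
$$v_k=\min\Big\{\int|gc|^2f:\ g(0)=1,\ \deg g<k\Big\}.$$

*Proof.* The residual of $x_t$ on its first $k-1$ lags has variance $v_k$. Its covariance with $\epsilon_t$ is $c(0)\sigma^2=\sigma^2$, and $\epsilon_t$ is orthogonal to the lags. Hence $R_k=\sigma^2/v_k$. Szegő's theorem gives $v_k\to\sigma^2M(c)^2$, and Jensen's formula gives $M(c)=M(a)=\prod_{|r_j|>1}|r_j|$.

The isometry $g\mapsto g(L)\epsilon_t/\sigma$ identifies $H^2$ with $H_t(u)$. Since $\psi$ is outer, the inner factor of $c\psi$ is $B=W/W^*$, a Blaschke product of degree $N$. So $H_t(x)$ corresponds to $BH^2$, whose codimension is the number of $r_j$ outside the unit circle. The sum of the unexplained shares is the trace of the projection on the orthogonal complement, which equals this codimension. □

The next lemma applies the Fejér kernel to power sums, a standard device in Turán's method (Montgomery, 1994, Chapter 5).

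**Lemma 2.** *Let $h\ge2$ and $d\ge1$, and let $a$ be any polynomial of the form (1) that is divisible by $(1-\zeta)^d$. Then $F_h(M(a))\ge dh-p+1$. If $M(a)=1$ and $p=(d-1)h+1$, then $a=(1-\zeta^h)^d$.*

*Proof.* Since $\log a=O(\zeta^h)$ near zero, $\sum_jr_j^k=0$ for $1\le k<h$. Therefore
$$\sum_j\operatorname{Re}F_h(r_j)=D. \tag{8}$$
The function $\operatorname{Re}F_h$ is harmonic and equals $|1+r+\dots+r^{h-1}|^2/h$ on the unit circle. It is thus positive on the closed disc, except for zeros at the $h$th roots of unity other than 1. For $|r|>1$,
$$\operatorname{Re}F_h(r)\ge-\big|F_h(r)-F_h(r/|r|)\big|\ge-\big(F_h(|r|)-h\big).$$
Also $\sum_{|r_j|>1}(|r_j|^k-1)\le M(a)^k-1$ for each $k$. At least $d$ of the $r_j$ equal 1, so (8) gives
$$h+p-1\ge dh-\big(F_h(M(a))-h\big).$$
This is the first claim.

In the second case $D=dh$ and all $|r_j|\le1$. The $d$ roots at 1 exhaust (8), so every other $r_j$ is a nontrivial $h$th root of unity. The vanishing power sums say that the vector of multiplicities has zero discrete Fourier transform at every nonzero frequency. All multiplicities therefore equal $d$. □

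*Proof of Theorem 1.* **Part (i).** If $h=1$, then $c$ minimizes $\int|c|^2f$ subject only to $c(0)=1$ and $\deg c\le q$. If $N>0$, the polynomial $cW^*/(W^*(0)W)$ is admissible and lowers the objective by the factor $M(a)^2>1$. Hence $N=0$. If $p=1$, then $a=1-\alpha\zeta^h$ with $\alpha=1$ or $\alpha=\gamma_h/\gamma_0$, so again $N=0$.

Now let $h,p\ge2$. For $d\ge2$, take $u_t$ white, so that $\Psi_{h-1}=K_h>1$. For $d\le1$, take $(1-\theta L)^{2-d}u_t=\epsilon_t$, for which $\Psi_{h-1}\to h$ as $\theta\uparrow1$. The Mahler measure of a polynomial is at least the modulus of its leading coefficient. So (5) gives $M(a)\ge\Psi_{h-1}>1$ in both cases, for $\theta$ near one.

**Part (ii), necessity.** By Lemma 2, a lossless series with $d\ge2$ has $p\ge(d-1)h+1$. Suppose equality holds and $d\ge3$. Then $q=(d-1)(h-1)\ge h$ and $c=(1+\dots+\zeta^{h-1})^d$.

This polynomial has degree $h+q-1$ and satisfies $\bar c=\bar\zeta^{\,h+q-1}c$ on the circle. Conjugating (3) shows that $c$ is also orthogonal in $L^2(f)$ to $1,\dots,\zeta^{q-1}$. As $q\ge h$, it is orthogonal to every power of $\zeta$ up to its degree, and hence to itself. This contradicts $f>0$ almost everywhere.

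**Part (ii), sufficiency.** For $d\le1$, white noise $u_t$ gives $a=1$ or $a=1-\zeta^h$.

For $d=2$ and $p=h+1$, put $\Phi=|1+\dots+\zeta^{h-1}|^2$. For even $f$, the lossless filter $(1-\zeta^h)^2$ satisfies (3) exactly when
$$\int\Phi f\cos k\omega=0,\qquad1\le k<h.$$
As $f$ ranges over strictly positive even trigonometric polynomials, these integrals form a convex subset of $\mathbb R^{h-1}$. Suppose it omits zero. Separation then gives a nonzero $P=\sum_{k=1}^{h-1}\nu_k\cos k\omega$ with $\int\Phi Pf\ge0$ for all such $f$. This forces $P\ge0$, which is impossible because $\int P=0$. A suitable $f$ therefore exists.

Finally, let $d\ge2$ and $p\ge(d-1)h+2$. Put $\lambda_j=e^{2\pi ij/h}$ and $\delta_0=0$. Consider the following equations in $\delta_1,\dots,\delta_{h-1}$:
$$d\sum_{j=0}^{h-1}\lambda_j^k(1-\delta_j)^k+(-\eta)^k=0,\qquad1\le k<h. \tag{9}$$
They hold at $\eta=0$, $\delta=0$, where the Jacobian $(-dk\lambda_j^k)$ is nonsingular by Vandermonde's formula. The implicit function theorem gives a locally unique solution $\delta(\eta)$. Uniqueness implies $\delta_{h-j}=\bar\delta_j$ for real $\eta$.

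Differentiating (9) gives $\delta_j'(0)=(1-\bar\lambda_j)/(dh)$, which has positive real part for $j\ge1$. For small $\eta>0$, the real polynomial
$$c=(1+\eta\zeta)\prod_{j=1}^{h-1}\big(1-\lambda_j(1-\delta_j)\zeta\big)^d$$
therefore has no zero in the closed disc. Its degree is $d(h-1)+1\le h+q-1$, and (9) gives $(1-\zeta)^dc=1+O(\zeta^h)$. So $c$ has the form (2). For the stable autoregression $c(L)u_t=\epsilon_t$ it also satisfies (3), and $x_t=\epsilon_t$ is lossless. □

### A.2 Proof of Theorem 2

Part (i) is Lemma 2, and is trivial for $h=1$. For part (ii), I use Mahler's (1961) inequality $M(a')\le\deg(a)M(a)$. Its application to polynomials with few terms follows Dobrowolski and Smyth (2017) and Akhtari and Vaaler (2019).

Write $a'=-\zeta^{h-1}(1-\zeta)^{d-1}e(\zeta)$ with $\deg e\le q$. Then $M(e)=M(a')\le DM(a)$. Factoring $e$ gives $|e(t)|\le M(e)(1+t)^q$ for $t\ge0$. Hence
$$1=a(0)-a(1)\le DM(a)\int_0^1t^{h-1}(1-t)^{d-1}(1+t)^q\,dt,$$
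which is (ii). When $p=d$ we have $c=C_h$, and both sides of (ii) equal $1/K_h$.

The right side of (ii) is at most $2^qK_h^{-1}(h+p-1)/(h+d-1)$, which gives the upper bound in (iii). For the lower bound, take $(1+\theta L)^qu_t=\epsilon_t$ with $0<\theta<1$. Then $\tau=(1+\theta\zeta)^q/(1+\theta)^q$. Theorem 3, proved independently below, gives $K_h^2R\to(1+\theta)^{2q}$. Let $\theta\uparrow1$. □

### A.3 Proof of Theorem 3

Here $\|\cdot\|_1$ denotes the sum of the absolute coefficients.

**Lemma 3.** *Suppose SMOOTH and HORIZON hold. If $d=0$, then $\|\pi\|_1\to0$. If $d\ge1$, then $\|\pi/K_h-\pi^*\|_1\to0$, where $\pi^*=(\tau-1)/(1-\zeta)$.*

*Proof.* Let $\Gamma_q=(\gamma_{i-j})_{0\le i,j<q}$. Baxter's (1963) inequality states that, when $f>0$ has summable Fourier coefficients, the $\ell^1$ operator norms of $\Gamma_q^{-1}$ are bounded in $q$. Equations (3) read
$$(\Gamma_q\pi)_i=\sum_{l=1}^h\kappa_{h-l}\gamma_{i+l}.$$
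For $d=0$ the right side is $\gamma_{h+i}$, which tends to zero in $\ell^1$. For $d\ge1$, the ratios $\kappa_{h-l}/K_h$ lie in $[0,1]$ and tend to one for each $l$. By dominated convergence, the right side divided by $K_h$ approaches the right side of (6) in $\ell^1$. This settles the case of fixed $p$.

Let $p\to\infty$. By the weighted Wiener–Lévy theorem, the coefficients of $\psi$ and $1/\psi$ are summable with weight $j$. So $\pi^*\in\ell^1$. Moreover,
$$\pi^*(L)u_t=\sum_{j\ge0}\Big(\sum_{l>j}\psi_l\Big)\epsilon_{t-j}$$
is the sum over $l\ge1$ of the projections of $u_{t+l}$ on $H_t(u)$. Thus $\pi^*$ satisfies (6) for all $i\ge0$. Its first $q$ coefficients satisfy the finite system up to an $\ell^1$ error of at most $\|\gamma\|_1\sum_{j\ge q}|\pi_j^*|\to0$. Baxter's inequality completes the proof. □

**Lemma 4.** *For $d\ge2$, $K_h\zeta^h/C_h\to-(1-\zeta)$ uniformly on the unit circle.*

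*Proof.* Write $(1-\zeta)C_h=K_h(E_h-\zeta^h)$ with $\deg E_h=h-1$. The coefficients of $E_h$ are positive and nondecreasing, and the largest is $(d-1)/(h+d-2)$. Hence on the circle
$$|(1-\zeta)E_h|\le2(d-1)/h. \tag{10}$$
It suffices to check sequences $\zeta=e^{i\omega_h}$, $|\omega_h|\le\pi$, along which $h\omega_h$ has a finite or infinite limit.

If $h|\omega_h|\to\infty$, then $E_h\to0$ by (10). The claim follows from $K_h\zeta^h/C_h=-(1-\zeta)/(1-\bar\zeta^hE_h)$.

If $h\omega_h\to s$, then $C_h/(hK_h)\to\int_0^1t^{d-1}e^{ist}dt$. For $s=0$ this limit is $1/d$. Otherwise it equals $(is)^{-1}\big(e^{is}-\int_0^1e^{ist}d(t^{d-1})\big)$, where the last integral has modulus below one. The limit is nonzero, so both sides of the claim tend to zero. □

*Proof of Theorem 3.* For $d=0$ we have $b=\pi$. Eventually $\|b\|_1<1$, and $a$ has no zero in the disc.

For $d\ge2$, Lemmas 3 and 4 give, uniformly on the circle,
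$$\frac c{C_h}=1-\frac{\pi}{K_h}\cdot\frac{K_h\zeta^h}{C_h}\to\tau. \tag{11}$$
By the Eneström–Kakeya theorem, all $h-1$ zeros of $C_h$ lie in the open disc, so $M(C_h)=K_h$. If $\tau$ does not vanish on the circle, (11) gives $M(a)/K_h\to M(\tau)$, and the argument principle gives the value of $N$. This covers $p\to\infty$.

It remains to treat fixed $p$ when $\tau$ may vanish on the circle. Fatou's lemma and (11) give $\limsup M(a)/K_h\le M(\tau)$. By (10) and (11),
$$\frac b{K_h}=\frac{\bar\zeta^h}{K_h}+(1-\zeta)^{d-1}(1-\bar\zeta^hE_h)\frac c{C_h}\to(1-\zeta)^{d-1}\tau$$
uniformly. Mahler's inequality gives $M(a)\ge M(hb+\zeta b')/(h+p-1)$. Since $M$ is continuous on polynomials of bounded degree, $\liminf M(a)/K_h\ge M(\tau)$. Finally, $M(\tau)>0$ because $\tau(1)=1$. □

### A.4 Proof of Theorem 4

For $d=1$ we have $K_h=1$ and $b=1+(1-\zeta)\pi$. By Lemma 3, $b\to\tau$ uniformly on the closed disc. For a fixed polynomial $b$, the next lemma is a case of Boyd's (1981) limit formula. Here the degree may grow at any rate.

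**Lemma 5.** *If polynomials $b_h$ converge uniformly on the closed disc to a function $\tau$, then*
$$\log M(1-\zeta^hb_h)\to\int\log^+|\tau|.$$

*Proof.* Let $a_h=1-\zeta^hb_h$ and $\eta>0$. For a continuous function on the torus, its mean along $(\zeta,\zeta^h)$ converges to its mean over the torus. Hence
$$\limsup\log M(a_h)\le\iint\log\big(|1-\zeta'\tau(\zeta)|+\eta\big).$$
As $\eta\downarrow0$, the right side decreases to $\int\log^+|\tau|$ by Jensen's formula.

For the lower bound, let $I(G)$ be the mean of $\log|G|$ over the rectangle $\eta\le\operatorname{Re}w\le2\eta$, $0\le\operatorname{Im}w\le2\pi$. If analytic functions converge locally uniformly on $\operatorname{Re}w>0$ to a limit that is not identically zero, their values of $I$ converge to that of the limit. This follows from Hurwitz's theorem on factoring out the finitely many zeros near the rectangle.

For $|\zeta|=1$, set
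$$G_{h,\zeta}(w)=a_h(\zeta e^{-w/h}),\qquad G^0_{h,\zeta}(w)=1-\zeta^h\tau(\zeta)e^{-w}.$$
Along any sequence with $\zeta^h\tau(\zeta)\to\xi$, both functions converge locally uniformly to $1-\xi e^{-w}$. By compactness, $I(G_{h,\zeta})-I(G^0_{h,\zeta})\to0$ uniformly in $\zeta$.

Jensen's formula gives $I(G^0_{h,\zeta})\ge\log^+|\tau(\zeta)|-2\eta$. Circular means of $\log|a_h|$ increase with the radius, so $\log M(a_h)\ge\int I(G_{h,\zeta})$. Let $h\to\infty$ and then $\eta\downarrow0$. □

*Proof of Theorem 4.* **Parts (i) and (ii).** Part (i) follows from (4) and Lemma 5. For $s\ge0$, apply Lemma 5 to $a(e^{-s/h}\zeta)$ to get
$$\Lambda_h(s):=\sum_j\big(\log|r_j|-s/h\big)^+\to\int\big(\log|\tau|-s\big)^+ .$$
Since $Ns/h\ge\Lambda_h(0)-\Lambda_h(s)$, part (ii) follows on dividing by $s$ and letting $s\downarrow0$.

**Part (iii).** Let $v=M(fS_m/S_{m-1})$. As $M(f)=\sigma^2$, Lemma 1 reduces the claim to comparing $v_k$ with $v$. Two observations are needed.

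First, take functions $g_0,\dots,g_{m-1}$, set $g_{-1}=g_m=0$, and let $e_j=g_j-\tau g_{j-1}$. Then $e_0=g_0$ and $\sum_{j=1}^m\tau^{m-j}e_j=-\tau^mg_0$. The Cauchy–Schwarz inequality gives, pointwise,
$$\sum_{j=0}^m|e_j|^2\ge|g_0|^2\,S_m/S_{m-1}. \tag{12}$$
Equality holds when $e_j=-\bar\tau^{m-j}\tau^mg_0/S_{m-1}$ for $j\ge1$. If $g_0$ is continuous, so are the corresponding $g_j$.

Second, for fixed $e_j\in L^2$, the Riemann–Lebesgue lemma gives
$$\int\Big|\sum_{j=0}^m\zeta^{jh}e_j\Big|^2f\to\sum_{j=0}^m\int|e_j|^2f. \tag{13}$$

*Upper bound on $v_k$.* Suppose $k-(m-1)h\to\infty$. Fix a polynomial $g_0$ with $g_0(0)=1$ and trigonometric polynomials $g_1,\dots,g_{m-1}$. For large $h$, the polynomial $g=(1-\zeta)\sum_{j<m}\zeta^{jh}g_j$ is admissible in Lemma 1, and
$$gc=\sum_{j=0}^m\zeta^{jh}(g_j-b\,g_{j-1}).$$
By (13), $\limsup v_k\le\sum_j\int|e_j|^2f$. Let $g_1,\dots,g_{m-1}$ approximate the minimizers in (12) uniformly. Then minimize over $g_0$ by Szegő's theorem. This gives $\limsup v_k\le v$.

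*Lower bound on $v_k$.* Suppose $mh-k\to\infty$, and take any subsequence along which $v_k$ has a finite limit. Let $g$ be the minimizer and $G=gc$. Since $f$ is bounded away from zero, $G$ is bounded in $L^2$.

Let $Y$ be the power series $g/(1-\zeta)=G/a$, truncated to degrees below $(m+1)h$. It is also the truncation of $G\sum_{j\le m}(\zeta^hb)^j$, so it is bounded in $L^2$. Its coefficients of degrees $k-1$ through $(m+1)h-1$ all equal $g(1)$, and there are at least $h$ of them. Hence $g(1)\to0$.

Along a further subsequence, $\bar\zeta^{jh}Y$ converges weakly to some $g_j$ for each $-1\le j\le m$. Inspecting Fourier coefficients shows that $g_{-1}=0$ and that $g_0\in H^2$ with $g_0(0)=1$. Also $g_m=0$, because $mh-k\to\infty$ and $g(1)\to0$.

The difference $aY-G$ is bounded in $L^2$ and divisible by $\zeta^{(m+1)h}$. So for $0\le j\le m$, $\bar\zeta^{jh}G$ converges weakly to $e_j=g_j-\tau g_{j-1}$. Expanding $\int|G-\sum_j\zeta^{jh}e_j|^2f\ge0$ and using (13) and (12) gives
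$$\lim v_k\ge\sum_{j=0}^m\int|e_j|^2f\ge\int|g_0|^2f\,\frac{S_m}{S_{m-1}}\ge M(g_0)^2\,v\ge v.\qquad\square$$

### A.5 Proof of Theorem 5

(i) Let $\Sigma_u$ and $\Sigma_x$ be the innovation covariance matrices of $\boldsymbol u$ and $\boldsymbol x$. The innovation of $\boldsymbol u$ is orthogonal to $H_{t-1}(\boldsymbol x)$. Since $c_i(0)=1$, its covariance with the innovation of $\boldsymbol x$ is $\Sigma_u$. The squared canonical correlations are therefore the eigenvalues of $\Sigma_x^{-1}\Sigma_u$.

By Wiener and Masani (1957), the determinant of an innovation covariance matrix is $M$ applied to the determinant of the spectral density. Thus $\det\Sigma_x=\det\Sigma_u\prod_iM(c_i)^2$, and (4) applies.

(ii) Adding $H_{t-1}(\xi)$ to the regressors can only raise the $R^2$. Let $\nu_{it}$ be the innovation of $c_i(L)e_{it}$. By Szegő's theorem, its variance is $s_i^2/R^{(i)}$.

The enlarged space is the orthogonal sum of $H_{t-1}(\xi)$, the spaces $H_{t-1}(c_i(L)e_i)$, and the span of the variables $\lambda_i(0)\xi_t+\nu_{it}$. Only the last summand is correlated with $\xi_t$. The $\nu_{it}$ are mutually uncorrelated, so projecting on it gives $R^2=J/(1+J)$.

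(iii) Normalize the shocks to unit variance and write $\epsilon_{1t}=\rho\epsilon_{2t}+\sqrt{1-\rho^2}\,w_t$. The innovation of $x_1$ is proportional to $B(L)\epsilon_{1t}$, where $B$ is the Blaschke product of Lemma 1 and $B(0)^2=R^{(1)}$.

The joint history of $x_1$ and $x_2$ is $H_t(\epsilon_2)\oplus H_t(B(L)w)$, and $B(L)w$ is white noise. Given this history, the forecast error variance of $B(L)\epsilon_{1,t+1}$ is $\rho^2R^{(1)}+1-\rho^2$. Given $H_t(x_1)$ alone, it is one. □

### A.6 Proof of Theorem 6

**Parts (i) and (ii).** The polynomial $V$ is divisible by $(1-\zeta)^d$, and $W^*(1)=W(1)\ne0$. So $w_t=V(L)z_t-\alpha_0/W(1)$ is a finite moving average of $u_t$, with $x=W(L)w$ and $x^*=W^*(L)w$. On the circle $|W^*|=|W|$, and $W^*V$ has no zero in the open disc. Beurling's theorem then gives (i).

A process $g(L)\epsilon_t$ with $g\in H^2$ and the autocovariances of $x$ has $|g|=|c\psi|$ on the circle. As in Lemma 1, its $R^2$ is $|g(0)|^2\sigma^2/v_k=|g(0)|^2R_k$. Now $|g(0)|\le M(g)=M(a)$, with equality for $x^*$. This proves (ii).

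**Part (iii).** Let $\|\cdot\|$ be the Euclidean norm over the sample, omitting a fixed number of initial dates. The sequence $\Delta^d(\hat x-x)$ has norm $O_p(1)$ and equals $(\hat a-a)(L)u_t$ plus a constant. The sample covariance matrix of $p$ consecutive values of $u$ has a positive definite limit. Hence $\hat a-a=O_p(T^{-1/2})$.

The roots $\hat r_j$ then converge at rate at least $T^{-1/(2D)}$, which is faster than $1/\log T$. With probability approaching one, $\hat W$ collects exactly the $N$ roots whose limits lie outside the circle. Multiplication of monic polynomials has a smooth local inverse at a coprime pair, because its Jacobian is the resultant. Applying this to the reversed polynomials shows that $\hat W-W$ and $\hat V-V$ are $O_p(T^{-1/2})$.

Let $e_t=\hat V(L)z_t-\hat\alpha_0/\hat W(1)-w_t$. Then
$$\hat W(L)e=(\hat x-x)-(\hat W-W)(L)w,$$
so $\|\hat W(L)e\|=O_p(1)$.

If $d\ge1$, then $\Delta^de=(\hat V-V)(L)\Delta^dz$ also has norm $O_p(1)$. Let $U_1$ be the Taylor polynomial of $1/\hat W$ at 1 of degree $d-1$. Then
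$$U_1\hat W+U_2(1-\zeta)^d=1$$
for a polynomial $U_2$. Both $U_1$ and $U_2$ have $O_p(1)$ coefficients because $W(1)\neq0$. Applying this identity to $e$ gives $\|e\|=O_p(1)$.

If $d=0$, then $\|(\hat a-a)(L)z\|=O_p(1)$. Together with $\|\hat x-x\|=O_p(1)$, this gives $\hat\alpha_0-\alpha_0=O_p(T^{-1/2})$, and $\|e\|=O_p(1)$ follows directly.

In both cases
$$\hat x^*-x^*=\hat W^*(L)e+(\hat W^*-W^*)(L)w$$
has norm $O_p(1)$. Each omitted initial term is $O_p(1)$, because the filter coefficients converge and $\hat\alpha_0-\alpha_0=(\hat a-a)(L)z_1-(\hat x_1-x_1)=O_p(1)$. □
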